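# Prediction and Change of Base

Claude

*Autonomous unpublished manuscript*

## Abstract

The feasible dimension of a set of reals is the same in every base. We study how much its feasible predictability can change. The *error* of a set in base $b$ is 1 minus its predictability, and its *advantage* is its predictability minus $1/b$. For a change from base $b$ to base $c$, our main theorem says the following.

(i) The error grows by at most a constant factor.

(ii) If $b$ and $c$ are multiplicatively dependent, the advantage grows by at most a constant factor.

(iii) If they are multiplicatively independent, an advantage $a\to0$ grows to at most $(b-1+o(1))\,a\log_b(1/a)$. Individual reals attain this bound, including its leading constant.

We also show that the maximum entropy bound of Fortnow and Lutz can be strictly improved when two distinct bases give the same bound in $(0,1)$, provided that one of the two success rates is achieved on all long prefixes. Finally, we construct a real that is Kolmogorov-Loveland stochastic in a given base, although infinitely many of its digits can be feasibly predicted without error in each multiplicatively independent base.

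## 1 Introduction

Whether the digits of a real number look random may depend on the base. Call bases $b$ and $c$ *independent* if $\log_b c$ is irrational, and *dependent* otherwise. Around 1960, Cassels [5] and Schmidt [18] showed that normality in one base does not imply normality in an independent base. Notions defined by sufficiently powerful gambling strategies have turned out to be more robust. Base invariance was proven for Martin-Löf randomness by Calude and Jürgensen [4], for computable randomness by Brattka, Miller, and Nies [3], and for polynomial-time randomness by Figueira and Nies [9]. Hitchcock and Mayordomo [12] proved it for Lutz's feasible dimension [17].

Fortnow and Lutz [10] related feasible dimension to prediction. For $X\subseteq[0,1)$, let $\mathrm{pred}_b(X)$ be the supremum of the success rates that polynomial-time randomized predictors can guarantee on the base-$b$ expansions of the elements of $X$. Their theorem is that

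$$\overline{\mathcal I_b}(\mathrm{pred}_b(X))\le \dim_{\mathrm p}(X)\le \mathcal H_b(\mathrm{pred}_b(X)),\tag{1.1}$$

where $\overline{\mathcal I_b}$ interpolates linearly between the points $(1/j,\log_b j)$, $1\le j\le b$, and

$$\mathcal H_b(\alpha)=\alpha\log_b\frac1\alpha+(1-\alpha)\log_b\frac{b-1}{1-\alpha}.$$

These bounds are tight in any one base. Kalnishkan, Vyugin, and Vovk [14] extended them to a large class of loss functions, still over a fixed alphabet.

The middle term of (1.1) does not depend on $b$, so the inequalities link predictabilities in different bases. In this paper we ask how far they can be improved when two bases are considered together. Write

$$\mathrm{err}_b(X)=1-\mathrm{pred}_b(X),\qquad \mathrm{adv}_b(X)=\mathrm{pred}_b(X)-\frac1b .$$

Passing through dimension gives

$$\mathrm{err}_c=O\Big(\mathrm{err}_b\log\frac1{\mathrm{err}_b}\Big),\qquad \mathrm{adv}_c=O\big(\sqrt{\mathrm{adv}_b}\big),$$

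and we know of no better bounds in the literature. Our main theorem shows that neither has the right order. The errors in two fixed bases are always within a constant factor of each other. If $a=\mathrm{adv}_b(X)$, then

$$\mathrm{adv}_c(X)\le (b-1)\,a\log_b\frac1a+O(a).$$

For dependent bases the logarithmic term can be dropped. For independent bases it cannot be reduced. For each small rational $a>0$ we construct a real $x_a$ with $\mathrm{adv}_b(x_a)=a$ such that, for every fixed $c$ independent of $b$,

$$\mathrm{adv}_c(x_a)\ge (b-1)\,a\log_b\frac1a-O\Big(a\log\log\frac1a\Big)\qquad(a\to0).$$

Thus feasible predictability detects the arithmetic dichotomy of Cassels and Schmidt, which feasible dimension does not.

Two further results accompany the main theorem. The first concerns the separation of prediction from gambling due to Shen′ [19]. We construct a real that is Kolmogorov-Loveland stochastic in base $b$ but fails even polynomial-time monotone stochasticity in every independent base. Kjos-Hanssen [15] has recently found a real that is Kolmogorov-Loveland *random* in base 4 and not in base 2. That phenomenon is different, since such a real is computably random and so, by [3], passes all total computable monotone selection rules in every base.

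The second concerns the upper bound in (1.1). Suppose that $b\ne c$ and $\mathcal H_b(\alpha)=\mathcal H_c(\beta)=s\in(0,1)$. If $X$ is strongly predictable at rate $\alpha$ in base $b$, in the sense of [2], and predictable at rate $\beta$ in base $c$, then $\dim_{\mathrm p}(X)\le s-\eta$. Here $\eta>0$ does not depend on $X$. It comes from a compactness argument and is not explicit. A theorem of Färm [8] shows that "strongly" cannot be omitted. The result resembles the intersection theorem of Shmerkin [20] and Wu [21] for closed sets invariant under multiplication by $b$ and by $c$. Our predictors may depend on the whole past, however, so no invariance is available.

## 2 Preliminaries

Throughout, $b,c\ge2$ are integers, $\theta=\log_b c$, and sets $X\subseteq[0,1)$ are nonempty. Implied constants may depend on $b$ and $c$. We write $\mathrm{fr}(y)$ for the fractional part of $y$.

A *$b$-cell of level $n$* is an interval $[ib^{-n},(i+1)b^{-n})\subseteq[0,1)$, which we identify with a string of $n$ digits. Its *children* are the $b$ cells of level $n+1$ inside it. We write $J_n(x)$ for the $b$-cell of level $n$ containing $x$, and $I_t(x)$ for the $c$-cell of level $t$ containing $x$. A function on cells is *feasible* if it is computable in time polynomial in the level, with real values approximated as in [10].

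**Definition** A *base-$b$ predictor* $\pi$ assigns to each $b$-cell a probability measure on its children. Let $\pi(J)$ be the probability that $J$ receives from its parent. The upper and lower limits of $\frac1n\sum_{l=1}^n\pi(J_l(x))$ are denoted by $\pi^+(x)$ and $\pi^-(x)$. The *predictability* and *strong predictability* of $X$ are

$$\mathrm{pred}_b(X)=\sup_\pi\inf_{x\in X}\pi^+(x),\qquad \mathrm{Pred}_b(X)=\sup_\pi\inf_{x\in X}\pi^-(x),$$

where $\pi$ ranges over feasible predictors.

By the Coarse Approximation Lemma of [10], every feasible predictor is uniformly approximable by *coarse* ones, whose values are exactly computable in polynomial time and are multiples of a fixed power of $1/2$. We may therefore restrict both suprema to coarse predictors. The limits $\pi^\pm(x)$ do not change if $n$ is restricted to an infinite set with bounded gaps.

**Definition** An *$s$-gale* is a nonnegative function $d$ on $b$-cells whose value at each cell is $b^{-s}$ times the sum of its values at the children. The *feasible dimension* $\dim_{\mathrm p}(X)$ is the infimum of those $s$ for which some feasible $s$-gale satisfies $\limsup_n d(J_n(x))=\infty$ for all $x\in X$.

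By the *strong law* we mean the fact that the sum of $n$ uniformly bounded martingale differences is almost surely $o(n)$. Both of our examples use the following observation to position one grid relative to another.

**Observation 2.1** *Let $k\ge4$ be an integer, and let $\mathrm{fr}(\omega)\in[1/k,2/k]$. Then any $k+1$ consecutive terms of an arithmetic progression with difference $\omega$ meet, modulo 1, every closed arc of length $2/k$.*

Indeed, the terms make a full turn in steps of length at most $2/k$.

## 3 Stochasticity

A *selection rule* is a partial computable procedure that repeatedly chooses an unread position, declares whether the digit there is selected, and then reads it. A base-$b$ expansion is *Kolmogorov-Loveland stochastic* if each digit has limiting frequency $1/b$ in every infinite sequence so selected.

Following van Lambalgen [16] and Shen′ [19], we obtain such an expansion from independent digits with vanishing biases. The two sides of a $b$-adic rational are reached by runs of different digits, so many small biases can make one side far more likely than the other. A $c$-cell that straddles the rational sees this whole imbalance in a single digit.

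**Theorem 3.1** *For each base $b$ there is a real $x$ with the following properties.*

*(1) The base-$b$ expansion of $x$ is Kolmogorov-Loveland stochastic.*

*(2) For each $c$ independent of $b$, there is a polynomial-time decidable set of $c$-cells, infinitely many of which contain $x$, such that the next digit of $x$ is $c-1$ in each one that does.*

**Proof.** Make a list of *tasks*, in order of increasing $j$, containing $b^j$ copies of $(c,j)$ for each $c\le j$ that is independent of $b$.

For a task $(c,j)$, let $r$ be least with $b^r\ge4c^2$. Given $l$, let $t$ be least with $c^t\ge b^{l+r+j}$, and put $\omega=c^tb^{-l-r}$. Since $\theta$ is irrational, these numbers $\omega$ are dense in $[b^j,cb^j)$ as $l$ ranges over any tail of $\mathbb N$. Start the task at the first $l$ beyond the previous task for which $\mathrm{fr}(\omega)\in[\frac1{4c},\frac1{2c}]$. The task occupies the $2r+j$ digits that follow the first $l$ digits.

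Let $K$ be a $b$-cell of level $l$. Its interior contains at least $4c+1$ consecutive multiples $z$ of $b^{-l-r}$. By Observation 2.1, one of them satisfies

$$\mathrm{fr}(c^tz)\in\Big[1-\frac1c,\;1-\frac1{2c}\Big].$$

Take the leftmost such $z$, and put $I(K)=I_t(z)\subseteq K$. The last child of $I(K)$ contains $[z,z+b^{-l-2r-j})$. The other children lie in $[z-b^{-l-r-j},z)$.

Choose the base-$b$ digits of $x$ independently. They are uniform, except that in the middle $j$ positions of each task the digit $0$ has probability $(1+j^{-1/2})/b$ and the digit $b-1$ has probability $(1-j^{-1/2})/b$.

The biases tend to 0, and a selection rule never reads a position twice. The conditional distributions of its successive selected digits therefore tend to the uniform distribution. There are countably many rules, so the strong law gives (1) almost surely.

Now fix $c$. Given the cell $K$ reached at the start of a task $(c,j)$, the digits of the task put $x$ in $[z,z+b^{-l-2r-j})$ with probability at least $b^{-2r-j}$. The sum of these bounds over the tasks for $c$ diverges, so almost surely $x$ lies in the last child of $I(K)$ infinitely often. For $x$ to lie in another child, all $j$ biased digits must be $b-1$. This has probability at most $b^{-j}e^{-\sqrt j}$, and these bounds have a finite sum. Thus, almost surely, the cells $I(K)$ satisfy (2) after finitely many are deleted. Membership of a level-$t$ cell is decided by running the schedule up to level $O(t)$, which takes polynomial time. □

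## 4 Dimension

In this section we improve the maximum entropy bound for sets that are predictable in two bases. The bases need only be distinct.

**Theorem 4.1** *Let $b\ne c$, $\alpha\in(\frac1b,1)$, and $\beta\in(\frac1c,1)$. There exists $\eta>0$ such that, whenever $\mathrm{Pred}_b(X)\ge\alpha$ and $\mathrm{pred}_c(X)\ge\beta$,*

$$\dim_{\mathrm p}(X)\le\frac{\mathcal H_b(\alpha)+\mathcal H_c(\beta)}2-\eta .$$

Fix these parameters, and write $\alpha'=\frac{1-\alpha}{b-1}<\alpha$ and $\beta'=\frac{1-\beta}{c-1}<\beta$.

**Definition** A *$(b,\alpha)$-cascade* on a half-open interval $K$ is a probability measure obtained as follows. Divide $K$ into $b$ equal *parts*. Give one *favored* part the fraction $\alpha$ of the mass, and give each other part the fraction $\alpha'$. Repeat inside every part, choosing the favored parts arbitrarily. The parts produced after $n$ rounds have *depth* $n$.

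**Lemma 4.2** *The restriction of a $(b,\alpha)$-cascade on $K$ to a subinterval $I$ of positive length is never a multiple of a $(c,\beta)$-cascade on $I$.*

**Proof.** Given a finite measure $\lambda$, a real $q\ge1$, and a partition of the line into intervals $P$ of length $r$, let $Z=\sum_P\lambda(P)^q$. Shifting the partition, or changing $r$ by a bounded factor, changes $Z$ by a bounded factor, because each interval of either partition meets boundedly many of the other. Hence

$$\tau(q)=\lim_{r\to0}\frac{\ln Z}{\ln(1/r)}$$

can be evaluated along any geometric sequence of lengths. For a $(b,\alpha)$-cascade,

$$\tau(q)=\frac{\ln(\alpha^q+(b-1)\alpha'^q)}{\ln b}=q\,\frac{\ln\alpha}{\ln b}+(1+o(1))\frac{b-1}{\ln b}\Big(\frac{\alpha'}\alpha\Big)^q\qquad(q\to\infty).$$

The restriction to $I$ has the same $\tau$, since it lies between the whole cascade and its restriction to one part. The expansion shows that $\tau$ determines, in turn, $\ln\alpha/\ln b$, then $\alpha'/\alpha$, and then $(b-1)/\ln b$. The last quantity is strictly increasing in $b$, so $\tau$ determines $b$. □

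We next show that two such cascades have uniformly small overlap. We measure overlap by the affinity used by Kakutani [13], and we use a magnification argument of the kind familiar from the Lipschitz classification of Cantor sets [6]. Let $3J$ denote the union of an interval $J$ and its two neighbors of the same length.

**Lemma 4.3** *For each $\epsilon>0$ there exists $n\ge1$ with the following property. If $\mu$ is a $(b,\alpha)$-cascade on $K$, and $\nu$ is a $(c,\beta)$-cascade on an interval $Q$ with $|K|/c<|Q|\le|K|$, then*

$$\sum_J\sqrt{\mu(J)\nu(3J)}\le\epsilon,$$

*where $J$ ranges over the parts of $K$ of depth $n$.*

**Proof.** Every part $P$ of $K$ contains an interval $I$ with $|I|\ge|P|/(2c)$ on which $\nu$ is a multiple, possibly zero, of a $(c,\beta)$-cascade. To find one, take the least $i\ge0$ with $c^{-i}|Q|\le|P|/2$, extend the depth-$i$ partition of $Q$ to the whole line, and choose a member inside $P$.

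We claim that there are $m\ge1$ and $\delta\in(0,1)$, not depending on $\mu$, $\nu$, or $P$, such that

$$\sum_J\sqrt{\mu(J)\nu(J)}\le(1-\delta)\sqrt{\mu(P)\nu(P)},\tag{4.1}$$

where $J$ ranges over the parts $m$ levels below $P$.

Suppose not. For each $m\geq 2$, take a counterexample with $\delta=1/m$. It has $\nu(P)>0$. Rescale $P$ to $[0,1)$ and normalize both restricted measures. This yields a cascade $\mu_m$, a probability measure $\nu_m$, and an interval $I^{(m)}$ of length at least $1/(2c)$ on which $\nu_m$ is a multiple of a $(c,\beta)$-cascade. By the Cauchy-Schwarz inequality, $\sum_J\sqrt{\mu_m(J)\nu_m(J)}>1-1/m$ at every depth up to $m$. Hence $\mu_m(J)-\nu_m(J)\to0$ for each fixed $b$-cell $J$.

Pass to a subsequence on which the endpoints of $I^{(m)}$ converge and each choice of a favored part, in both cascades, is eventually constant. Then $\nu_m(J)\to\mu^*(J)$ for all $b$-cells $J$, where $\mu^*$ is a $(b,\alpha)$-cascade. Since $\mu^*$ has no atoms, the distribution functions converge uniformly. It follows that $\mu^*$ is a multiple of a $(c,\beta)$-cascade on the limit of the intervals $I^{(m)}$. This contradicts Lemma 4.2 and proves (4.1).

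Let $A_i$ be the sum of $\sqrt{\mu(P)\nu(P)}$ over the parts of depth $i$. By (4.1), $A_i\le(1-\delta)^{\lfloor i/m\rfloor}$.

It remains to bound the terms $\sqrt{\mu(J)\nu(J')}$ in which $J'$ is a neighbor of $J$. Two of these have $J'$ outside $K$, and each is at most $\alpha^{n/2}$. A part $P$ of depth $i<n$ is the smallest part containing both $J$ and $J'$ for exactly $2(b-1)$ ordered pairs. For each of them, $\mu(J)\le\alpha^{n-i}\mu(P)$ and $\nu(J')\le\nu(P)$. Therefore

$$\sum_J\sqrt{\mu(J)\nu(3J)}\le A_n+2\alpha^{n/2}+2(b-1)\sum_{i<n}\alpha^{(n-i)/2}A_i .$$

The right-hand side tends to 0 uniformly. □

**Proof of Theorem 4.1.** Take $n$ from Lemma 4.3 with $\epsilon=\frac1{4(c+1)}$. Put $\eta=(\log_b2)/n$ and $t_j=\lceil jn/\theta\rceil$. Given $\gamma>0$, choose coarse predictors $\pi$ in base $b$ and $\sigma$ in base $c$ such that $\pi^->\alpha-\gamma$ and $\sigma^+>\beta-\gamma$ on $X$.

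We weight the predictions by geometric means, as in Construction 5.2 of [10]. Let

$$U_j(x)=\prod_{jn<l\le(j+1)n}\alpha'\Big(\frac\alpha{\alpha'}\Big)^{\pi(J_l(x))},\qquad V_j(x)=\prod_{t_j<t\le t_{j+1}}\beta'\Big(\frac\beta{\beta'}\Big)^{\sigma(I_t(x))}.$$

For a $b$-cell $J$ of level $(j+1)n$, let $W(J)=\max_{x\in J}\sqrt{U_j(x)V_j(x)}$.

Fix a $b$-cell $K$ of level $jn$. It meets at most $c+1$ of the $c$-cells $Q$ of level $t_j$, and these satisfy $|K|/c<|Q|\le|K|$. Form a random $(b,\alpha)$-cascade $\mu$ on $K$ by drawing each favored part according to $\pi$. Form random $(c,\beta)$-cascades $\nu_Q$ from $\sigma$ in the same way. For $x\in J\cap Q$ with $J\subseteq K$, we have

$$\ln U_j(x)=\mathrm E\ln\mu(J),\qquad \ln V_j(x)=\mathrm E\ln\nu_Q(I_{t_{j+1}}(x)),$$

and $I_{t_{j+1}}(x)\subseteq3J$. Jensen's inequality and Lemma 4.3 now give

$$\sum_{J\subseteq K}W(J)\le\sum_Q\mathrm E\sum_{J\subseteq K}\sqrt{\mu(J)\nu_Q(3J)}\le\frac14 .$$

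The vector $(W(J))_{J\subseteq K}$ is determined by boundedly many values of the coarse predictors, together with the pattern of intersections of the cells involved. A finite table can therefore supply a rational probability vector $(q(J))_{J\subseteq K}$ with $q(J)\ge2W(J)$. The recursion $\lambda(J)=q(J)\lambda(K)$, started at $\lambda([0,1))=1$ and extended to intermediate levels by summation, defines a feasible additive function on $b$-cells.

Let $x\in X$. For infinitely many $j$, the success rate of $\sigma$ on the first $t_j$ digits exceeds $\beta-\gamma$. For all large $j$, that of $\pi$ on the first $jn$ digits exceeds $\alpha-\gamma$. When both hold,

$$\begin{aligned}\log_b\lambda(J_{jn}(x))&\ge j\log_b2+\frac12\sum_{i<j}\log_b\big(U_i(x)V_i(x)\big)\\&\ge-jn\Big(\frac{\mathcal H_b(\alpha)+\mathcal H_c(\beta)}2-\eta+D\gamma\Big)-O(1),\end{aligned}$$

where $D=\frac12\big(\log_b\frac\alpha{\alpha'}+\log_c\frac\beta{\beta'}\big)$. For every rational $s$ exceeding the quantity in parentheses, the feasible $s$-gale $d(J)=|J|^{-s}\lambda(J)$ is thus unbounded along $x$. Letting $\gamma\to0$ completes the proof. □

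**Example 4.4** *Theorem 4.1 is false with $\mathrm{pred}_b$ in place of $\mathrm{Pred}_b$.* Suppose that $\mathcal H_b(\alpha)=\mathcal H_c(\beta)=s$. Let $Y_b$ be the set of reals whose base-$b$ digit frequency vectors accumulate at $(\alpha,\alpha',\dots,\alpha')$, and define $Y_c$ from $\beta$ in the same way. Both sets have Hausdorff dimension at least $s$ by Eggleston's theorem [7]. Färm [8, Theorem 1.5] proved that the Hausdorff dimension of an intersection of such sets is the infimum of their dimensions. Hence $\dim_{\mathrm p}(Y_b\cap Y_c)\ge s$, although always predicting 0 achieves the rates $\alpha$ and $\beta$ on this set.

## 5 Prediction versus Base

We now compare the predictabilities in two bases directly.

**Theorem 5.1 (Main Theorem)** *For all bases $b,c$ there is a constant $C$ such that the following hold for every $X$, where $a=\mathrm{adv}_b(X)$ and $0\log_b(1/0)=0$.*

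*(1) $\mathrm{err}_c(X)\le(24\theta+4)\,\mathrm{err}_b(X)$.*

*(2) $\mathrm{adv}_c(X)\le(b-1)\,a\log_b(1/a)+Ca$.*

*(3) If $b$ and $c$ are dependent, then $\mathrm{adv}_c(X)\le Ca$.*

*Moreover, for each $b$ and each sufficiently small rational $a>0$ there is a real $x_a$ with $\mathrm{adv}_b(x_a)=a$ such that, for every fixed $c$ independent of $b$,*

*(4) $\mathrm{adv}_c(x_a)\ge(b-1)\,a\log_b(1/a)-O(a\log\log(1/a))$ as $a\to0$.*

We prove the parts in order. For the first, we cover each $c$-cell by two $b$-cells, as is usual in proofs of base invariance, and follow the one with the better record.

**Proof of (1).** Let $e>\mathrm{err}_b(X)$, and choose a coarse predictor $\pi$ with $\pi^+>1-e$ on $X$. Let $\sigma$ deterministically predict the child to which $\pi$ gives the greatest probability, breaking ties to the left. Let $m(J)$ be the number of mistakes that $\sigma$ makes on the path to $J$. When $\sigma$ errs, $\pi$ gives the true child probability at most $1/2$, so

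$$\liminf_{n\to\infty}\frac{m(J_n(x))}n\le2e\qquad(x\in X).\tag{5.1}$$

Let $y(J)$ be the point in the closure of $J$ reached by following $\sigma$ forever.

A $c$-cell $I$ of level $t$ meets at most two $b$-cells of level $\lfloor\theta t\rfloor$. Its *leader* is the one with the smaller value of $m$, with ties again broken to the left. Fix an integer $k\ge1$. At $I$, our base-$c$ predictor finds the leader $J$ and computes a rational $\hat y$ within $c^{-t-k-3}$ of $y(J)$. It predicts the child of $I$ containing $\hat y$, or the nearest child if $\hat y\notin I$. This is feasible.

Fix $x\in X$ and consider the times $t<T$. Divide them into *runs*, which are maximal intervals on which the leaders of $I_t(x)$ are nested and have the same value of $m$. The leader's value of $m$ is nondecreasing in $t$ and is at most $m(J_{\lfloor\theta T\rfloor}(x))$. While this value is constant, each leader is the mistake-free continuation of one of at most two cells. A continuation that stops meeting $I_t(x)$ never meets it again, so the leader switches continuations at most once. Hence there are at most $2(m(J_{\lfloor\theta T\rfloor}(x))+1)$ runs.

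In a run ending at time $t_1$, all leaders have the same point $y$, and $|x-y|\le(b+1)c^{-t_1}$. A mistake at time $t$ means that a common endpoint $z$ of two children of $I_t(x)$ lies between $x$ and $\hat y$. Mistakes at times $t<t'$ of the run give distinct multiples $z,z'$ of $c^{-t'-1}$, so

$$c^{-t'-1}\le|z-z'|\le2(b+1)c^{-t_1}+2c^{-t-k-3}.$$

If $t'-t\le k$, the last term is at most $c^{-t'-1}/2$. Then $c^{t_1-t'}\le4(b+1)c\le bc^4$, that is, $t_1-t'\le4+1/\theta$. Thus all but at most $6+1/\theta$ mistakes in each run are immediately preceded by $k$ correct predictions. The number of mistakes before time $T$ is therefore at most

$$2\Big(6+\frac1\theta\Big)\big(m(J_{\lfloor\theta T\rfloor}(x))+1\big)+\frac Tk .$$

By (5.1), $\mathrm{err}_c(X)\le(24\theta+4)e+1/k$. Now let $k\to\infty$ and $e\to\mathrm{err}_b(X)$. □

This conversion would destroy a small advantage. To preserve one, we expand the gains of a base-$c$ predictor in base-$b$ martingale differences. Let $E_lf$ be the function obtained by averaging $f$ over each $b$-cell of level $l$, and let $D_l=E_{l+1}-E_l$.

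**Construction 5.2** Given a coarse base-$c$ predictor $\pi$ and an integer $L\ge1$, define the *gain*

$$g_t(x)=\pi(I_{t+1}(x))-\frac1c .$$

Let $u_t=\lceil\theta(t+1)\rceil$. On each $b$-cell of level $u_t+L$, let $f_t$ be the maximum of $g_t$ on that cell. Put

$$h_l=\sum_{t\,:\;0\le u_t-L\le l<u_t+L}D_lf_t .$$

**Observation 5.3** *If $0\le u_t-L\le l\le u_t$, then $|E_lf_t|\le3bc\cdot b^{\,l-u_t}$.*

**Proof.** We have $|g_t|\le1$, and $g_t$ has mean zero on each $c$-cell of level $t$. Only two such cells can overlap a given $b$-cell without lying inside it, so $|E_lg_t|\le2c^{-t}b^l\le2bc\cdot b^{\,l-u_t}$. A $b$-cell of level $u_t$ has at most one discontinuity of $g_t$ in its interior, so $f_t=g_t$ on all but at most one of its $b^L$ subcells of level $u_t+L$. Hence $0\le E_l(f_t-g_t)\le b^{-L}\le b^{\,l-u_t}$. □

**Lemma 5.4** *There is a constant $C_0=C_0(b,c)>0$ such that $bh_l\ge-(b-1)L/\theta-C_0$ for all $l$. If $b$ and $c$ are dependent, then $bh_l\ge-C_0$.*

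**Proof.** Each value of $u_t$ occurs for at most $1+1/\theta$ indices $t$. By Observation 5.3, the terms of $h_l$ with $u_t>l$ have total absolute value at most

$$6b^2c\Big(1+\frac1\theta\Big)\sum_{i\ge1}b^{-i}=O(1).$$

There are at most $L/\theta+1$ terms with $u_t\le l$. Each is at least $-(b-1)/b$, since it is the difference between one of $b$ numbers in $[-\frac1c,1-\frac1c]$ and their mean. This proves the first assertion.

If the bases are dependent, they are powers of a common integer, so $c^{t+1}$ divides $b^{u_t}$. Then $f_t=g_t$ is constant on cells of level $u_t$, and the terms with $u_t\le l$ vanish. □

**Proof of (2) and (3).** Let $M=\lceil(b-1)L/\theta+C_0\rceil$, or $M=\lceil C_0\rceil$ for dependent bases. The function $h_l$ is constant on cells of level $l+1$ and has mean zero on cells of level $l$. By Lemma 5.4,

$$\sigma(J_{l+1}(x))=\frac1b+\frac{h_l(x)}M$$

defines a base-$b$ predictor. It is feasible because, for fixed $L$, each of its values is obtained by rational arithmetic from boundedly many values of $\pi$ at levels $O(l)$.

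For $u_t\ge L$, telescoping and Observation 5.3 give

$$\sum_{l=u_t-L}^{u_t+L-1}D_lf_t=f_t-E_{u_t-L}f_t\ge g_t-3bc\cdot b^{-L}.$$

Consequently, with an error bounded independently of $n$,

$$\sum_{l<n}h_l(x)\ge\sum_{t<n/\theta}\big(g_t(x)-3bc\cdot b^{-L}\big)-O_L(1).$$

Dividing by $n$ and taking upper limits, we obtain

$$\theta M\Big(\sigma^+(x)-\frac1b\Big)\ge\pi^+(x)-\frac1c-3bc\cdot b^{-L}$$

for every $x$. Since $\pi$ was an arbitrary coarse predictor,

$$\mathrm{adv}_c(X)\le\theta Ma+3bc\cdot b^{-L}.$$

If $a=0$ or the bases are dependent, let $L\to\infty$. Otherwise take $L=\lceil\log_b(1/a)\rceil$. □

This proof indicates what an extremal real must look like. A single biased base-$b$ digit should move mass across a $c$-adic rational of much lower level. Every $c$-cell of intermediate size that ends at this rational then has a biased next digit. The same device distinguishes the dyadic Hardy and BMO spaces from the classical ones (see [11]), and the relative position of two grids has also been used to construct measures with prescribed doubling properties [1]. To obtain the constant $b-1$, we must place the rational very near the right endpoint of the first child of the biased cell.

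**Construction 5.5** Given $b$ and a small rational $a>0$, let $L$ be the largest integer with $ab^{L+2}\le1/(8L^3)$. Then $L=\log_b(1/a)-O(\log\log(1/a))$. Put

$$\rho=a(b-1)b^{L+1}\le\frac1{8L^3},\qquad \Omega=\frac{b^L}{4L}.$$

We assume that $a$ is small enough that $L\ge\max\{8,b+1\}$, $\Omega\ge8$, and $10b^{1-L}\le1/L$.

Assign the *epochs* $[j!,(j+1)!)$, $j\ge1$, cyclically to the bases $c\le L$ that are independent of $b$. For $l$ in an epoch with base $c$, let $t(l)$ be least with $c^{-t(l)}\le b^{-l}/(4L)$, and put

$$\omega_l=b^{l+L}c^{-t(l)}\in(\Omega/c,\Omega].$$

Call $l$ *good* if $\mathrm{fr}(\omega_l)\in[1/L,2/L]$.

Scan the levels in order, writing $N(l)$ for the number of stages below $l$. Declare $l$ to be a *stage* if it is good, it exceeds every earlier stage by at least $2L$, and $N(l)<\rho l$.

**Lemma 5.6** $N(n)=\rho n+o(n)$.

**Proof.** Clearly $N(n)\le\rho n+1$. If one base $c$ were used at all levels, then

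$$\log_c(\Omega/\omega_l)=\mathrm{fr}\big(-l/\theta-\log_c(4L)\big)$$

would be equidistributed in $[0,1)$, since $\theta$ is irrational. The numbers $\omega_l$ would thus have limiting density $1/(\omega\ln c)\ge1/(\Omega L)$ on $(\Omega/c,\Omega]$. This interval contains at least $\Omega/4$ unit intervals with integer endpoints, so the good levels would have density at least $1/(4L^2)$. All but $o(n)$ of the levels below $n$ lie in two epochs, and only finitely many bases are used. Hence, uniformly in $n_0\le n$, the interval $(n_0,n)$ contains at least $(n-n_0)/(4L^2)-o(n)$ good levels.

Let $n_0\le n$ be greatest with $N(n_0)\ge\rho n_0$. Every good level in $(n_0,n)$ lies in $[l,l+2L)$ for some stage $l$, and at most one of these stages is below $n_0$. Therefore

$$N(n)\ge\rho n_0+\frac{n-n_0}{8L^3}-o(n)\ge\rho n-o(n).\qquad\square$$

**Construction 5.7** Let $l$ be a stage with base $c$, and let $K$ be a $b$-cell of level $l$. Then $K$ contains at least $4L-1$ consecutive $c$-cells of level $t(l)$. As $z$ runs through the common endpoints of adjacent ones, $b^{l+L}z$ runs through an arithmetic progression with difference $\omega_l$. By Observation 2.1, some such $z$ satisfies

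$$\varphi:=\mathrm{fr}(b^{l+L}z)\in\Big[\frac1b,\;\frac1b+\frac2L\Big].$$

Let $z(K)$ be the leftmost one, and call the cell $J_{l+L}(z(K))$ *special*.

Choose a random real $x$ by generating its base-$b$ digits in order. The next digit is uniform on $\{1,\dots,b-1\}$ if the current cell is special, and uniform on $\{0,\dots,b-1\}$ otherwise.

**Lemma 5.8** *Almost surely, $\mathrm{adv}_b(x)=a$.*

**Proof.** Given the past at the start of a stage, $x$ enters that stage's special cell with probability $b^{-L}$. By Lemma 5.6 and the strong law, the levels at which $x$ lies in a special cell almost surely have density $\rho b^{-L}$. The conditional success probability of any predictor is $1/b$ at other levels, and is at most $1/(b-1)$ at these. Equality holds for the predictor that always predicts 1. Applying the strong law to each of the countably many feasible predictors gives

$$\mathrm{adv}_b(x)=\rho b^{-L}\Big(\frac1{b-1}-\frac1b\Big)=a.\qquad\square$$

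**Lemma 5.9** *Almost surely, for every $c\le L$ independent of $b$,*

$$\mathrm{adv}_c(x)\ge(b-1)\,a\,\big(L-\log_b(4L)-2\theta\big)\Big(1-\frac5L\Big).$$

**Proof.** Say that $t$ *belongs* to a stage $l$ with base $c$ if $t(l)\le t\le(l+L)/\theta-1$. These ranges are disjoint for different stages, and each contains at least $L/\theta-\log_c(4L)-2$ integers.

Define a base-$c$ predictor as follows. If $t$ belongs to stage $l$, then for each $b$-cell $K$ of level $l$ it predicts 0 with certainty at the two level-$t$ cells having $z(K)$ as an endpoint. Both of these cells lie in $K$. Everywhere else it predicts uniformly. The stages and the relevant point $z(K)$ can be found by exact arithmetic on numbers with $O(t)$ bits, so the predictor is feasible. Let $g_t$ be its gain.

Fix such $l$, $t$, and $K$, and write $z=z(K)$. On $K$, the function $g_t$ has mean zero and at most five discontinuities. Since $c^{-t-1}\ge b^{-l-L}$, it equals $-1/c$ on the portion of the special cell to the left of $z$, and $1-1/c$ on the rest of that cell.

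Start with the uniform probability measure on $K$, and spread the mass of the first child of the special cell evenly over its other children. Call the result $\mu_K$. The net mass moved rightward across $z$ is

$$b^{-L}\Big(\varphi-\frac{b\varphi-1}{b-1}\Big)=b^{-L}\,\frac{1-\varphi}{b-1}\ge b^{-L-1}\Big(1-\frac4L\Big).$$

Since $g_t$ jumps by exactly 1 at $z$, this net mass equals $\int g_t\,d\mu_K$.

Let $\hat g_t\le g_t$ be the minimum of $g_t$ on each $b$-cell of level $l+2L$. The two functions differ on at most five such cells in $K$, each of $\mu_K$-measure at most $2b^{-2L}$. Given that $x\in K$, the cell $J_{l+2L}(x)$ is distributed according to $\mu_K$. Hence

$$\mathrm E[\hat g_t(x)\mid x\in K]\ge b^{-L-1}\Big(1-\frac4L\Big)-10b^{-2L}\ge b^{-L-1}\Big(1-\frac5L\Big).$$

The sum of $\hat g_t(x)$ over the $t$ belonging to a stage is bounded, and it is determined by the digits preceding the next stage. The strong law therefore applies to these sums. If $n$ is the end of an epoch with base $c$, then $\rho n+o(n)$ stages below $n$ have base $c$. Along these $n$, almost surely,

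$$\sum_{t<n/\theta}g_t(x)\ge\rho n\Big(\frac L\theta-\log_c(4L)-2\Big)b^{-L-1}\Big(1-\frac5L\Big)-o(n).$$

Divide by $n/\theta$ and use $\rho b^{-L-1}=(b-1)a$. □

**Proof of (4).** Let $x_a$ be any real satisfying the conclusions of Lemmas 5.8 and 5.9. A fixed base $c$ satisfies $c\le L$ once $a$ is small, and $L=\log_b(1/a)-O(\log\log(1/a))$. This gives (4) and completes the proof of Theorem 5.1. □

Since the rationals are dense, parts (2) and (4) show that for all independent bases $b$ and $c$,

$$\lim_{a\to0^+}\frac{\sup\{\mathrm{adv}_c(X):\mathrm{adv}_b(X)\le a\}}{a\log_b(1/a)}=b-1,$$

whether $X$ ranges over all sets or only over singletons. For dependent bases, part (3) shows that the limit is 0.
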